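\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\CTL}{\textsf{CTL}}
\newcommand{\CTLP}{CTL$_P$}
\newcommand{\mk}{\textsf{mark}}
\newcommand{\cnt}{\textsf{count}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Polyadic \CTL: Faster than Labeling at Every Polynomial Degree, for Formulae of Large Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polyadic \CTL: Faster than Labeling}
\institute{}
\maketitle

\begin{abstract}
Polyadic predicates allow a temporal formula to relate several states,
at the price of one search of the model for each tuple of parameters.
For a formula $\phi$ of width $w$ in polyadic \CTL{}, and an explicit
Kripke model with $n$ states, $m$ transitions and constant-time
predicates, the labeling algorithm takes time $O(|\phi|\,n^{w-1}m)$.
This paper shows that this bound can be beaten even on sparse models.
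For every $\delta>0$, there are $w_0$ and $\varepsilon>0$ such that, for
fixed $w\ge w_0$ and $m\ge n^{1+\delta}$, a zero-error randomized
algorithm takes expected time $O(|\phi|\,n^{w-1-\varepsilon}m)$,
fairness constraints included. The proof is self-contained. Combined
with a recent theorem of Uzna\'nski, it permits any integer
$w_0>1+1/\delta-\delta$. The main tool is a result on graphs with
$m\ge n^{1+\delta}$ edges: a large enough polynomial number of
depth-first searches, in arbitrary induced subgraphs, can be carried out
exactly in expected amortized time $O(m/n^{\varepsilon})$ each.
\end{abstract}

\section{Introduction}

Labeling \cite{CES86} is the standard way to check a branching-time
property of a finite system. Sub-formulae are treated from the inside
out, and each modality costs a search of the transition graph, that is,
time $O(m)$ in a model with $n$ states and $m$ transitions.

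Jiang, Liu, Dowek and Ji \cite{JLDJ16} extended \CTL{} with polyadic
predicates, aiming at more expressiveness with no loss of automation. In
their logic \CTLP{}, the formula
$$AG_x(AF_y(D(x,y))(x))(s_0)$$
says that a vehicle eventually gets far from every position it visits.
The linear bound they state for proof search counts one visit for each
sub-formula and state. This count does not cover modalities with
parameters: here $AF_y$ is evaluated once for each value of $x$, each
time in a different subgraph. In a formula of width $w$, a modality has
up to $w-1$ parameters, and labeling takes time $O(|\phi|\,n^{w-1}m)$.
The same phenomenon is known in hybrid logics \cite{FdR06}. To understand
the cost of polyadic predicates, one has to know whether each of these
$n^{w-1}$ searches must pay for all the transitions.

Fast matrix multiplication is known to help with first-order
quantifiers \cite{Wil14}, with simulation in acyclic models \cite{CR17},
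and with reachability from many sources in one and the same graph
\cite{KP26,SXY26}. Our searches are of a different kind. Each takes
place in its own subgraph, and may consist of $n$ steps that depend on
one another. Chatterjee, Dvo\v{r}\'ak, Henzinger and Loitzenbauer
\cite{CDHL16} studied such families of searches, in the form of Rabin
objectives with $N$ pairs and disjunctions of $N$ safety objectives. They
showed that the bound $O(Nm)$ is conditionally optimal for combinatorial
algorithms on dense graphs. We know of no published polynomial
improvement of this bound. Sparse graphs are the least promising case,
as they need not contain any dense matrix to multiply.

The first contribution of this paper is a model checking algorithm that
is polynomially faster than labeling (Theorem~\ref{thm:main}). It applies
to all models of average degree at least $n^\delta$, however small
$\delta>0$ is, once the width exceeds a constant depending on $\delta$.
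It handles all of \CTLP{}, with fairness constraints that may themselves
have parameters.

The second contribution is the general result behind it
(Theorem~\ref{thm:runs}). Consider programs that mark vertices of a
common graph and ask, adaptively, how many neighbors of a vertex are
marked, each vertex being marked once and queried once at most. If the
graph has polynomial average degree and there are enough programs, they
can be executed in amortized time polynomially smaller than the number
of edges. This gives depth-first forests, strongly connected components,
and the solutions of Rabin objectives and of reachability games.

The third contribution is an elementary construction of the algebraic
data structure that the algorithm needs. It returns entries of a thin
matrix product, after a preprocessing that is shorter than writing the
product down. Such structures were discovered by Alman and Vassilevska
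Williams \cite{AVW26}. Ours follows from two short identities and makes
the paper self-contained. A stronger one is given in a preprint of
Uzna\'nski \cite{Uzn26b}, and we use it only to obtain explicit
thresholds.

These results are asymptotic. The algorithm is randomized, the gain in
the exponent is small, and nothing is gained on models of bounded degree,
where labeling already takes constant time for each of the $n^w$ tuples.

Section~\ref{sec:logic} recalls \CTLP{} and states the main theorem.
Section~\ref{sec:thin} introduces thin products, and
Section~\ref{sec:runs} uses them to execute many programs together.
Section~\ref{sec:mc} derives the model checking algorithm, and
Section~\ref{sec:appl} gives an example and further applications.
Appendix~\ref{app:thin} contains the construction for thin products.

\section{\CTLP}\label{sec:logic}

In this section, we recall the logic of \cite{JLDJ16}, with fairness
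constraints built into the modality $EG$.

\begin{definition}[Kripke model]
A Kripke model $\cal M$ consists of a set $S$ of $n$ states, a set of $m$
transitions $s\longrightarrow s'$ such that every state has a successor,
and a family of relations on $S$, of arbitrary arities.
\end{definition}

Transitions are given as adjacency lists, and membership in a relation is
tested in constant time. We use a random access machine with words of
logarithmic size, and $\Ot$ hides powers of $\log n$.

The formulae are given by the grammar
$$\begin{array}{rl}
\phi\ ::= & \top\mid P(t_1,\ldots,t_j)\mid\neg\phi\mid\phi\wedge\phi\mid{}\\
 & EX_x(\phi)(t)\mid EU_{x,y}(\phi_1,\phi_2)(t)\mid E_CG_x(\phi)(t)
\end{array}$$
where the terms are variables or states, and $C$ is a finite list of
formulae. The modality $EU$ binds $x$ in $\phi_1$ and $y$ in $\phi_2$.
The other two bind $x$ in all their arguments, including those in $C$.
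The size $|\phi|$ includes the lists $C$.

\begin{definition}[Validity]
In a closed modal formula, each argument defines a set of states, namely
the values of its bound variable that make it valid.
\begin{itemize}
\item $EX_x(\phi)(s)$ is valid if $s$ has a successor in the set of $\phi$.
\item $EU_{x,y}(\phi_1,\phi_2)(s)$ is valid if some finite path from $s$
ends in the set of $\phi_2$ and has all its other states in that of $\phi_1$.
\item $E_CG_x(\phi)(s)$ is valid if some infinite path from $s$ stays in
the set of $\phi$ and visits the set of each formula of $C$ infinitely often.
\end{itemize}
Atoms and Boolean connectives have their usual meaning.
\end{definition}

The modality $EG$ is $E_CG$ with $C$ empty. The remaining modalities, fair
or not, are the usual abbreviations \cite{JLDJ16}. An argument that an
abbreviation repeats is evaluated only once.

\begin{definition}[Width]
The parameters of a modal formula are the variables that are free in one
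of its arguments and not bound there by the modality. The width of $\phi$
is the least $w\ge2$ such that every sub-formula has at most $w$ free
variables and every modal sub-formula has at most $w-1$ parameters.
\end{definition}

For instance, the formula of the introduction has width $2$.

\begin{theorem}[Model checking]\label{thm:main}
For every $\delta\in(0,1]$, there exist an integer $w_0$ and a real
$\varepsilon>0$ with the following property. For each fixed $w\ge w_0$,
a randomized algorithm that never errs decides the validity of a closed
formula $\phi$ of width at most $w$, in a Kripke model with
$m\ge n^{1+\delta}$, in expected time
$$O(|\phi|\,n^{w-1-\varepsilon}\,m).$$
With Proposition~\ref{prop:uzn}, quoted from \cite{Uzn26b}, one can take
for $w_0$ any integer greater than $1+1/\delta-\delta$.
\end{theorem}

The proof is completed in Section~\ref{sec:mc}.

\section{Thin matrix products}\label{sec:thin}

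\begin{definition}[Admissible triple]
Let $0<\beta<1$, $x>1-\beta$ and $\xi>0$. The triple $(x,\beta,\xi)$ is
admissible if there is $\sigma>0$ such that two $0/1$ matrices, of
dimensions $\lceil\nu^x\rceil\times\lceil\nu^{1-\beta}\rceil$ and
$\lceil\nu^{1-\beta}\rceil\times\nu$, can be preprocessed
deterministically in time $O(\nu^{x+1-\sigma})$, after which any entry of
their integer product can be obtained in time $O(\nu^\xi)$.
\end{definition}

We call the result of the preprocessing an \emph{entry structure}. We
always take $\sigma\le\min(\beta,x-1+\beta)$, so that the time bound also
covers writing the two matrices. If the first matrix has an arbitrary
number $G$ of rows, we cut it into blocks and pad with zeros. The
preprocessing time is then
\begin{equation}\label{eq:entry}
O\big((G+\nu^x)\,\nu^{1-\sigma}\big).
\end{equation}

\begin{proposition}\label{prop:thin}
For all $\beta\in(0,1)$ and $\xi>0$, there is $x$ such that
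$(x,\beta,\xi)$ is admissible.
\end{proposition}
\begin{proof}
We take a tensor product of two bilinear identities and evaluate only a
small part of it in advance. See Appendix~\ref{app:thin}.\qed
\end{proof}

\begin{proposition}[Uzna\'nski]\label{prop:uzn}
For all $x>0$ and $\xi>0$, the triple $(x,\frac1{x+1},\xi)$ is admissible.
\end{proposition}

This is Theorem~1.3 of \cite{Uzn26b}, with $z=1$ and $y=x/(x+1)$. It rests
on the bounds for rectangular matrix multiplication of \cite{Uzn26a}.

\begin{definition}[Feasible pair]
A pair $(\delta,k)$ with $0<\delta\le1$ is feasible if there are
$\gamma>0$ and an admissible triple $(x,\beta,\gamma^2/4)$ such that
\begin{equation}\label{eq:feasible}
\beta+4\gamma<\delta\qquad\mbox{and}\qquad x+1-\delta+4\gamma<k.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:feasible}
For every $\delta\in(0,1]$, some pair $(\delta,k)$ is feasible. By
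Proposition~\ref{prop:uzn}, this holds for every $k>1/\delta-\delta$.
\end{proposition}
\begin{proof}
For the first claim, take $\beta=\delta/2$, $\gamma=\delta/10$, the number
$x$ of Proposition~\ref{prop:thin}, and $k=x+1$. For the second, take
$\beta<\delta$ with $1/\beta-\delta<k$, then $x=1/\beta-1$, and $\gamma$
small enough.\qed
\end{proof}

\section{Simultaneous searches}\label{sec:runs}

In this section, we fix a bipartite graph, whose two kinds of vertices are
called \emph{rows} and \emph{columns}.

\begin{definition}[Run]
A run is a deterministic program, with read-only input and private
memory, that may call two operations:
\begin{itemize}
\item $\mk(y)$, at most once for each column $y$;
\item $\cnt(z)$, at most once for each row $z$. It returns the number of
neighbors of $z$ that this run has marked so far.
\end{itemize}
The local time of a run is its running time when each call counts as one step.
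\end{definition}

The next call of a run may depend on all the previous answers. Answering
from the adjacency lists takes time linear in the size of the graph, for
each run.

\begin{theorem}[Simultaneous execution]\label{thm:runs}
For every feasible pair $(\delta,k)$, there is $\varepsilon>0$ such that
the following holds. On a graph with at most $n$ rows, at most $n$ columns
and $m\ge n^{1+\delta}$ edges, any $N\ge n^k$ runs of total local time $L$
can be executed, with exact answers, in expected time
$O(Nm\,n^{-\varepsilon}+L)$.
\end{theorem}

The idea is as follows. From time to time, a run takes a \emph{snapshot}
of its counts, and the snapshots of many runs form a matrix product. What
remains is to account for the marks made since the last snapshot. We cut
the adjacency lists into small \emph{cells}, and use a \emph{filter} to
skip the cells without such a mark. A filter superimposes the recent marks
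of many runs, which makes it cheap enough to build. It fails to skip a
cell for one of two reasons: a mark of another run, or a mark of the run
itself. Random delays make the first case rare. The second case is
frequent only if the run stays in a small part of the graph with many
edges. We learn these parts beforehand and give them their own snapshots.

\subsection{Implementation}

\subsubsection{Parameters}
Take $x,\beta,\gamma$ from the definition of feasibility, and $\sigma$
from that of admissibility. Let $\xi=\gamma^2/4$ and
$\kappa=\min(\xi,\sigma\gamma/2)$. We may assume that $n$ is large and,
by treating the runs in batches, that $N=O(n^k)$. Round $n$ up to a power
of two, and add empty runs if necessary to keep $N\ge n^k$. Let $\Delta$
be the least power of two that is at least $\max(m/n,n^\delta)$, and let
$M=n\Delta$. Then $\Delta\le n$ and $m\le M=O(m)$. We use four more powers
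of two,
$$R\approx n^{\gamma},\qquad c\approx n^{2\xi},\qquad
s\approx n^{\delta-3\gamma},\qquad B\approx n^{1-\kappa}/c,$$
where $R$ is rounded up and the others are rounded down. For $\ell\ge0$, let
$$\nu_\ell=n/R^\ell,\qquad \Delta_\ell=\Delta/c^{2\ell},\qquad
m_\ell=\nu_\ell\Delta_\ell .$$
If $\ell\le1/\gamma$, then $\Delta_\ell\ge\Delta n^{-\gamma}$. For
$\ell=\lfloor1/\gamma\rfloor$, we get $\nu_\ell<n^\gamma\le\Delta_\ell$.
So there is a least $h\ge0$ with $\nu_{h+1}<\Delta_{h+1}$. It satisfies
$h+1\le1/\gamma$ and
\begin{equation}\label{eq:levels}
\nu_\ell\ \ge\ \Delta_\ell\ \ge\ \Delta n^{-\gamma}\ \ge\ n^{\delta-\gamma}
\qquad(0\le\ell\le h).
\end{equation}

\subsubsection{Scheduling the continuations}
A run that waits for an answer is kept as a continuation, so runs can be
interleaved freely. Each run receives an independent uniform \emph{delay}
$d\in\{0,\ldots,n-1\}$, and its calls are served at times
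$d,d+1,d+2,\ldots$ As it makes at most $2n$ calls, all times lie in
$[0,3n)$. The answers will be exact, so the sequence of calls of a run
does not depend on any random choice.

\subsubsection{Decomposition}
A \emph{piece} of level $\ell$ consists of at most $\nu_\ell$ rows, at most
$\nu_\ell$ columns, and at most $m_\ell$ edges between them. For such a
piece $H$, we write $\nu_H=\nu_\ell$ and $m_H=m_\ell$. The whole graph is a
piece of level $0$.

An \emph{extraction} takes, in a piece of level $\ell<h$, exactly
$m_{\ell+1}$ edges that lie on at most $\nu_{\ell+1}$ rows and at most
$\nu_{\ell+1}$ columns. It moves them to a new piece of level $\ell+1$. The
old piece keeps its rows and columns. A \emph{decomposition} is a family
of pieces obtained from the whole graph by extractions. Its pieces
partition the edges.

An edge enters each level at most once, so there are at most $M/m_\ell$
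pieces of level $\ell$. With (\ref{eq:levels}), this gives for every
decomposition
\begin{equation}\label{eq:pieces}
\sum_H m_H=O(M),\qquad \sum_H\nu_H=O(n^{1+\gamma}),\qquad
\sum_H 1=O(n^{1-\delta+2\gamma}).
\end{equation}

\begin{definition}[Checkpoints and epochs]
Consider a run with a given delay, and a piece $H$ of level $\ell$. Let
$\tau_H=\nu_{\ell+1}/2$. A call touches $H$ if its argument is a row or a
column of $H$. A multiple $t\in[0,3n)$ of $\tau_H$ is a checkpoint if
\begin{itemize}
\item $t$ is a multiple of $\nu_1$, or
\item at least $\tau_H$ calls of the run touch $H$ during $[t_0,t)$, where
$t_0$ is the previous checkpoint.
\end{itemize}
The checkpoints cut $[0,3n)$ into half-open intervals, called epochs. An
edge $(z,y)$ of $H$ is close in an epoch if the run calls both $\mk(y)$
and $\cnt(z)$ in that epoch.
\end{definition}

By (\ref{eq:levels}), $\tau_H\ge n^{\delta-2\gamma}/4\ge s$. Hence $s$
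divides $\tau_H$, which divides $\nu_1$. An epoch has length at most
$\nu_1$ and contains fewer than $2\tau_H=\nu_{\ell+1}$ calls touching $H$.
At most $2\nu_\ell$ calls of the run touch $H$ altogether, so the number
of checkpoints is at most
\begin{equation}\label{eq:epochs}
3n/\nu_1+2\nu_\ell/\tau_H=7R .
\end{equation}

A run with a given delay is \emph{bad} for a decomposition if some piece,
of level $\ell$ say, has at least $m_{\ell+1}$ close edges in a single
epoch. Otherwise it is \emph{good}. A good run has at most
$7Rm_{\ell+1}=7m_\ell/c^2$ close edges in a piece of level $\ell$. By
(\ref{eq:pieces}), it has $O(M/c^2)$ close edges in all.

\begin{proposition}[Learning a decomposition]\label{prop:learn}
In expected time $\Ot(NMn^{-\gamma})+O(L)$, one can compute a random
decomposition for which a uniformly chosen run, with a fresh uniform
delay, is bad with probability $O(n^{-\gamma})$.
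\end{proposition}
\begin{proof}
Start from the decomposition $\mathcal D_0$ with one piece. To obtain
$\mathcal D_{j+1}$, draw a run and a delay uniformly, and execute the run
using the adjacency lists. If it is good for $\mathcal D_j$, change
nothing. Otherwise some piece of level $\ell$ has $m_{\ell+1}$ edges that
are close in one epoch. They lie on fewer than $\nu_{\ell+1}$ rows and
columns. Thus $m_{\ell+1}\le\nu_{\ell+1}^2$, which forces $\ell<h$.
Extract these edges.

Such a step takes time $\Ot(M)$, besides the local time of the run.
Indeed, for each piece we sort the times of the calls touching it, read
the checkpoints off the sorted list, and look up the epochs of the two
ends of each edge.

Let $K=\lceil Nn^{-\gamma}\rceil$, and let $p_j$ be the probability that
the sample of step $j+1$ is bad for $\mathcal D_j$. Every bad sample
creates a piece, so $\sum_{j<K}p_j=O(n^{1-\delta+2\gamma})$ by
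(\ref{eq:pieces}). By (\ref{eq:feasible}), $K\ge n^{1-\delta+3\gamma}$.
Choose $J$ uniformly in $\{0,\ldots,K-1\}$ and return $\mathcal D_J$. A
fresh sample is bad for it with probability
$\frac1K\sum_{j<K}p_j=O(n^{-\gamma})$. The expected local time of the
samples is at most $KL/N\le L$.\qed
\end{proof}

We compute this decomposition first and keep it fixed. The delays of the
actual execution are drawn afterwards, independently of it.

\subsubsection{Panels, cells and tiles}
Let $H$ be a piece and $\nu=\nu_H$. We cut its columns into $O(\nu^\beta)$
\emph{panels} of at most $\lceil\nu^{1-\beta}\rceil$ columns. For each row
and panel, we cut the edges of $H$ between them into as few \emph{cells}
as possible, of at most $c$ edges each. For each panel, we group its cells
into as few \emph{tiles} as possible, of at most $\nu$ cells each.

There are $O(m_H/c+\nu^{1+\beta})$ cells. By (\ref{eq:feasible}) and
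(\ref{eq:levels}), we have $\nu^\beta\le m_H/(c\nu)$. Therefore
\begin{equation}\label{eq:cells}
H\mbox{ has }O(m_H/c)\mbox{ cells and }O(m_H/(c\nu))\mbox{ tiles.}
\end{equation}

\subsubsection{Memorization}
Each run keeps the list of its marks, and an array giving the time at
which it marked each column. Two kinds of entry structures are shared
between runs. Those due at time $t$ are built before the calls of time $t$
are served.

\paragraph{Snapshots.}
For a piece $H$ and a multiple $t$ of $\tau_H$, consider the runs for which
$t$ is a checkpoint of $H$. For each panel, we build an entry structure for
the product of two matrices. The first says which columns of the panel
each of these runs marked before $t$. The second is the adjacency matrix
of $H$, between the panel and the rows of $H$. By adding one entry for each
panel, we obtain the number of neighbors in $H$ of a given row that one of
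these runs marked before $t$.

To find the runs concerned, we keep a counter for each run and piece. A
call increments the counters of the pieces it touches. When its counter
reaches $\tau_H$, the run joins a waiting list of $H$. At the multiples of
$\nu_1$, all runs are taken.

\paragraph{Filters.}
A \emph{window} is an interval $I=[j\lambda,(j+1)\lambda)\subseteq[0,3n)$,
where $j$ is an integer and $\lambda$ is a power of two with
$s\le\lambda\le\nu_1$. Note that $\nu_1\le B$, as $\kappa+2\xi<\gamma$.
For each length $\lambda$, we fix a partition of the runs into
$G_\lambda=\lceil N\lambda/B\rceil$ \emph{groups} of at most $B/\lambda$
runs. By (\ref{eq:feasible}),
\begin{equation}\label{eq:groups}
N\lambda/B\ \ge\ Ns/n\ \ge\ n^x .
\end{equation}

When the window $I$ ends, we form the $G_\lambda\times n$ matrix $F_I$ in
which $F_I[g,y]$ is $1$ if some run of the group $g$ marked $y$ during
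$I$, and $0$ otherwise. For each tile of each piece, we build an entry
structure for the product of two matrices. The first is $F_I$, restricted
to the panel of the tile. The second is the incidence matrix between the
columns of this panel and the cells of the tile. The entry of a group and
a cell is zero exactly when no run of the group marked a column of the
cell during $I$.

A call of $\cnt$ is answered as in Figure~\ref{fig:count}.

\begin{figure}[ht]
\centering
\framebox{\parbox{.95\textwidth}{\small
\textsf{Input:} a call $\cnt(z)$ of the run $i$ at time $t$.\\
Let $t'$ be the largest multiple of $s$ with $t'\le t$.
\begin{enumerate}
\item Go through the marks made by $i$ during $[t',t)$, and count those
adjacent to $z$.
\item For each piece $H$ that has $z$ as a row, let $t_H\le t$ be the last
checkpoint of $i$ for $H$.
\begin{enumerate}
\item From the snapshot of time $t_H$, add the number of neighbors of $z$
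in $H$ that $i$ marked before $t_H$.
\item Write $[t_H,t')$ as a disjoint union of $O(\log n)$ windows. For each
cell of $z$ in $H$ and each of these windows, get the entry of this cell
and of the group of $i$.
\item Scan each cell that has a non-zero entry, and add the number of its
columns that $i$ marked during $[t_H,t')$.
\end{enumerate}
\item Return the total.
\end{enumerate}}}
\caption{Answering a call.}\label{fig:count}
\end{figure}

\subsection{Correctness and complexity}

\begin{proposition}[Correctness]\label{prop:correct}
The procedure of Figure~\ref{fig:count} returns the exact count, for all
random choices.
\end{proposition}
\begin{proof}
The time $t_H$ is a multiple of $s$, so $t_H\le t'$. Also $t'-t_H<\nu_1$.
Hence the dyadic decomposition of $[t_H,t')$ consists of $O(\log n)$
windows, all of which have ended.

Consider an edge $(z,y)$ such that $i$ has marked $y$, and the unique piece
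$H$ containing this edge. The mark was made in exactly one of the intervals
$[0,t_H)$, $[t_H,t')$ and $[t',t)$. In the first case, the edge is counted
in step 2(a), and in the third case in step 1. In the second case, its cell
has a non-zero entry, so the edge is counted in step 2(c). Nothing else is
counted.\qed
\end{proof}

\begin{proposition}[Complexity]\label{prop:time}
The expected time spent on serving the calls and building the entry
structures is $\Ot(NMn^{-\kappa})$.
\end{proposition}
\begin{proof}
We use $M\ge n^{1+\delta}$ and $\kappa\le\xi<\gamma$ throughout.
\begin{itemize}
\item \emph{Bookkeeping.} Cells and tiles are computed once, in time
$\Ot(M)$. By (\ref{eq:pieces}) and (\ref{eq:epochs}), the arrays and
counters cost $\Ot(n^{1+\gamma})$ for each run. Step 1 costs $\Ot(ns)$ for
each run, using binary search in the adjacency lists. Both are
$\Ot(Mn^{-\gamma})$.

\item \emph{Snapshots.} For a piece $H$, there are
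$3n/\tau_H=O(n^{1-\delta+2\gamma})$ possible times, and at most $7RN$
checkpoints over all runs. By (\ref{eq:entry}) and (\ref{eq:feasible}),
its snapshots cost
$$O\big(n^\beta\,(RN+n^{1-\delta+2\gamma}n^x)\,\nu_H\big)
=O(Nn^{\beta+\gamma}\nu_H).$$
Step 2(a) costs $O(Nn^{\beta+\xi}\nu_H)$ for this piece. By
(\ref{eq:pieces}), the sum over the pieces is
$O(Nn^{1+\beta+2\gamma})=O(NMn^{-\gamma})$.

\item \emph{Building the filters.} For a fixed length $\lambda$, the
matrices $F_I$ have together
$(3n/\lambda)G_\lambda=O(Nn/B)=O(Ncn^\kappa)$ rows. Writing them costs
$O(Ncn^{1+\kappa})=O(NMn^{-\gamma})$. By (\ref{eq:entry}) and
(\ref{eq:groups}), a tile of $H$ costs $O(\nu_H^{1-\sigma})$ for each of
these rows. As $\nu_H\ge n^\gamma$, we have
$\nu_H^{-\sigma}\le n^{-2\kappa}$. By (\ref{eq:cells}), the piece $H$
therefore costs
$$O\Big(Ncn^\kappa\cdot\frac{m_H}{c\,\nu_H}\cdot\nu_Hn^{-2\kappa}\Big)
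=O(Nm_Hn^{-\kappa}).$$
The sum over the pieces and the $O(\log n)$ lengths is $\Ot(NMn^{-\kappa})$.

\item \emph{Reading the filters.} A run calls $\cnt$ at most once for each
row, so it considers each of the $O(M/c)$ cells at most once. Step 2(b)
thus costs $\Ot(Mn^\xi/c)=\Ot(Mn^{-\xi})$ for each run.

\item \emph{Scans caused by the run itself.} Suppose that a cell is scanned
because $i$ marked one of its columns during $[t_H,t')$. Then the cell
contains a close edge. For a good run, these scans cost
$c\cdot O(M/c^2)=O(M/c)$. For a bad run, they cost $O(M)$, since no cell is
scanned twice. By Proposition~\ref{prop:learn}, the expected number of bad
runs is $O(Nn^{-\gamma})$.

\item \emph{Scans caused by other runs.} Condition on the decomposition and
on the delay of $i$. This fixes all the windows that $i$ uses, and the
other delays remain uniform. Another run marks a given column at most
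once, so it does so in a given window of length $\lambda$ with probability
at most $\lambda/n$. The group of $i$ has at most $B/\lambda$ members. So a
given edge causes a scan of this kind with probability $O((B/n)\log n)$.
There are at most $M$ edges and a scan costs $O(c)$. The expected cost for
the run $i$ is $\Ot(McB/n)=\Ot(Mn^{-\kappa})$.\qed
\end{itemize}
\end{proof}

Propositions~\ref{prop:learn}, \ref{prop:correct} and \ref{prop:time} prove
Theorem~\ref{thm:runs}, with $\varepsilon=\kappa/2$.

\subsection{Relations with other techniques}

\subsubsection{Periodic matrix products}
Snapshots alone do not suffice on sparse graphs. Suppose that a run
recomputes its vector of counts after every $d$ marks, and corrects each
answer by going through the later marks. Even if a recomputation cost only
$n$, the run would cost about $n^2/d+nd\ge n^{3/2}$. This gains nothing
when $m\le n^{3/2}$.

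\subsubsection{Triangle listing}
The closest earlier technique is in Section~2.3 of \cite{Uzn26b}. There,
Uzna\'nski lists the triangles of a given graph by merging rows, cutting
columns into panels, and scanning only where an entry of a thin product is
non-zero. Our filters adapt this idea. In his problem, all the sets to be
intersected in a round are available at its start. Here they appear one
element at a time, as a function of earlier answers, and the degree may be
any power of $n$. The delays, the windows and the learned hierarchy of
pieces deal with these differences.

\subsubsection{Other ingredients}
Random delays come from packet routing \cite{LMR94}, and dyadic windows
from the logarithmic method of Bentley and Saxe \cite{BS80}. Larsen and
Williams \cite{LW17} extract a submatrix whenever a query turns out to be
expensive. The random stopping time of Proposition~\ref{prop:learn} is the
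standard conversion of a mistake bound into a learning algorithm
\cite{Lit89,HW95}.

\section{Model checking with fairness constraints}\label{sec:mc}

We first express depth-first search as a run of small local time.

\begin{proposition}[Depth-first search]\label{prop:dfs}
For every feasible pair $(\delta,k)$, there is $\varepsilon>0$ such that
the following holds. Consider a directed graph with $n$ vertices,
$m\ge n^{1+\delta}$ edges and ordered adjacency lists. Let
$W_1,\ldots,W_N$ be $N\ge n^k$ sets of vertices, each with a list of
distinct roots. The depth-first forests grown from these roots in the $N$
induced subgraphs, with their preorders and postorders, can be computed in
expected time $O(Nm\,n^{-\varepsilon})$. So can the strongly connected
components of these subgraphs.
\end{proposition}
\begin{proof}
The inequalities (\ref{eq:feasible}) are strict, so some pair
$(\delta',k')$ with $\delta'<\delta$ and $k'<k$ is feasible. Choose
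$\rho\in(0,\delta/2)$ with $(1+\rho)(1+\delta')<1+\delta$ and
$(1+\rho)k'<k$. Cut each adjacency list into consecutive \emph{chunks} of
$b=\lceil m/n^{1+\rho}\rceil$ entries, the last one possibly shorter. There
are at most $2n^{1+\rho}$ chunks. Form a bipartite graph with the chunks as
rows and the vertices as columns, each chunk being adjacent to its
entries. It has $m$ edges. For large $n$, Theorem~\ref{thm:runs} applies to
it, with the pair $(\delta',k')$.

The run $i$ first marks the vertices outside $W_i$. It then performs the
usual depth-first search, marking each vertex when it is discovered. Before
entering a chunk, it calls $\cnt$ on it, and skips the chunk if all its
entries are marked. This does not change the course of the search. If a
chunk is not skipped, its first unmarked entry becomes a child of the
current vertex. Hence at most $n$ chunks are read, and the local time is
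$O(n^{1+\rho}+nb)=O(mn^{-\rho})$.

The strongly connected components are obtained by two such batches
\cite{Sha81}. The first uses all the vertices of $W_i$ as roots. The second
searches the reversed graph, with the roots in decreasing postorder.\qed
\end{proof}

\begin{proposition}[Modalities]\label{prop:modal}
Let $(\delta,k)$ be feasible. There is $\varepsilon>0$ such that, in a
Kripke model with $m\ge n^{1+\delta}$, one can evaluate $N\ge n^k$
modalities at all states, given the sets of their arguments, in expected
time $O(Nm\,n^{-\varepsilon}+fn)$. Here $f$ is the total number of fairness
constraints.
\end{proposition}
\begin{proof}
We treat the three kinds of modalities separately, and pad each family to
$N$ instances.
\begin{itemize}
\item For $EX$ with the set $T$, take the states as rows and as columns,
and the transitions as edges. The run marks $T$ and calls $\cnt$ on every
row. Apply Theorem~\ref{thm:runs}.
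\item For $EU$ with the sets $W$ and $T$, search the subgraph of the
reversed graph induced by $W\cup T$, with the states of $T$ as roots. The
states discovered are those with a path to $T$ inside $W\cup T$. Cutting
such a path at its first state in $T$ shows that they are exactly the
states satisfying the modality. Apply Proposition~\ref{prop:dfs}.
\item For $E_CG$ with the set $W$, compute the strongly connected
components of the subgraph induced by $W$, by Proposition~\ref{prop:dfs}.
Let $T$ be the union of the components that have at least two states or a
loop, and that meet the set of every constraint. It is found in time
$O((|C|+1)n)$. An infinite path in $W$ eventually stays in one component,
and a component with a transition has a cycle through all its states. So a
state starts a fair path in $W$ if and only if it reaches $T$ inside $W$.
This is an instance of $EU$.\qed
\end{itemize}
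\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:feasible}, there is an integer $w_0\ge2$ such that
$(\delta,w_0-1)$ is feasible. With Proposition~\ref{prop:uzn}, any integer
$w_0>1+1/\delta-\delta$ will do. Take $\varepsilon\le\delta$ as in
Proposition~\ref{prop:modal}, and let $w\ge w_0$.

From the inside out, we compute for each sub-formula the table of its truth
values under all assignments of its free variables. An atom or a Boolean
connective costs $O(n^w)$, which is $O(n^{w-1-\varepsilon}m)$. For a modal
sub-formula, each assignment of the parameters determines the sets of the
arguments, and we read these sets from the tables. This gives at most
$N=n^{w-1}$ instances of the modality, which we pad to $N$.
Proposition~\ref{prop:modal} evaluates them at all states in expected time
$O(n^{w-1-\varepsilon}m+|C|\,n^w)$. The table of the sub-formula is then
filled by looking up the value of its term $t$. Summing over the
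sub-formulae gives the bound.\qed
\end{proof}

\section{Example and applications}\label{sec:appl}

\subsection{An example and the thresholds}

With Proposition~\ref{prop:uzn}, Theorem~\ref{thm:main} applies at width $w$
as soon as $\delta$ exceeds
$$\delta_w=\frac{\sqrt{(w-1)^2+4}-(w-1)}2\ <\ \frac1{w-1}.$$
Table~\ref{tab:thresholds} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Width} & 2 & 3 & 4 & 5 & 11\\ \hline
\textbf{Transitions} & $n^{1.619}$ & $n^{1.415}$ & $n^{1.303}$ & $n^{1.237}$ & $n^{1.1}$\\ \hline
\end{tabular}
\medskip
\caption{Numbers of transitions that suffice for a polynomial gain, using
Proposition~\ref{prop:uzn}.}\label{tab:thresholds}
\end{table}

\begin{example}
Suppose that the vehicle of the introduction must get far from two
positions at once: whenever it has visited $x$ and then $y$, it must later
reach a position far from both. This is the formula
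$$AG_x(AG_y(AF_z(D(x,z)\wedge D(y,z))(y))(x))(s_0),$$
of width $3$. If a position allows $\sqrt n$ moves on average, labeling
takes time $O(n^{3.5})$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:uzn}, expected time $O(n^{3.5-\varepsilon})$
suffices, for every relation $D$.
\end{example}

\subsection{Other verification problems}

\begin{proposition}\label{prop:appl}
Let $(\delta,k)$ be feasible. There is $\varepsilon>0$ such that, on a
Kripke model with $m\ge n^{1+\delta}$, the following problems are solved
without error in the given expected times:
\begin{enumerate}
\item finding the states that start a path accepted by a Rabin condition
with $N\ge n^k$ pairs, in time $O(Nm\,n^{-\varepsilon})$;
\item checking an ordinary \CTL{} formula $\phi$ of modal depth $d$, in
time $O((|\phi|+dn^k)\,m\,n^{-\varepsilon})$;
\item solving $N\ge n^k$ reachability games on the transition graph, each
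with its own target and its own partition into existential and universal
states, in time $O(Nm\,n^{-\varepsilon})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) A Rabin pair asks for a path that eventually stays in a set $W$ and
visits a set $F$ infinitely often. Evaluate the $N$ corresponding
modalities $E_CG$ by Proposition~\ref{prop:modal}. Then make one backward
search from the union of the results.

(2) Apply Proposition~\ref{prop:modal} to all the modal sub-formulae of the
same modal depth together, padding to $\lceil n^k\rceil$ instances.

(3) Order each successor list uniformly at random. Cut the successor lists
and the predecessor lists into chunks, as in Proposition~\ref{prop:dfs},
using a separate copy of the states as columns for each direction. A run
starts by declaring its targets won. It then repeatedly processes the least
state that is won and not yet processed.

Processing a state declares its existential predecessors won. In the copy
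used for predecessors, the run marks the universal states and the won
states, and it skips the chunks that are fully marked. Each chunk that is
read wins a new state, so at most $n$ of them are read.

Each universal state outside the target points to the first unprocessed
state of its successor list. The pointer advances when that state is
processed, and the universal state is won when the list is exhausted. In
the copy used for successors, the run marks the processed states. A pointer
skips the chunks that are fully marked, and it stops at least once in every
other chunk that it enters.

This computes the usual attractor. The order of processing does not depend
on the order of the lists. Complete it by placing the unprocessed states
last. A pointer stops only at a state that comes later, in this order, than
all the previous states of its list. In a random list, the expected number
of such states is at most $1+\ln n$. So the expected local time of a run is
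$\Ot(n^{1+\rho}+nb)=\Ot(mn^{-\rho})$. Apply Theorem~\ref{thm:runs} for each
fixed order of the lists, and take expectations.\qed
\end{proof}

Item (1) improves the bound $O(Nm)$ of \cite{CDHL16} in this range of
parameters. It is consistent with their lower bound, which concerns
combinatorial algorithms.

\section{Conclusion and future work}

Polyadic predicates multiply the number of searches that a model checker
performs, but these searches can share their work. We proved this for every
polynomial average degree, when the width is large enough, with no
assumption on the shape of the model or on the meaning of the predicates.
The depth-first forests obtained are those of the ordinary algorithm, so
the witness paths they contain are unchanged.

Three questions remain open. First, we do not know whether a fixed width,
such as $2$, allows a gain for every $\delta>0$. Second, the delays and the
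learning phase use randomness, which one would like to remove. Third, the
exponent $\varepsilon$ is small, the constants are large, and the algorithm
stores the whole model and many suspended searches. It is therefore not a
replacement for an on-the-fly prover such as that of \cite{JLDJ16}, and we
do not know how large the gain can be.

\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:thin}}\label{app:thin}

The notation of this appendix is independent of that of
Section~\ref{sec:runs}. The two identities below are of the kind used by
Coppersmith and Winograd \cite{CW90}. The idea of computing in advance only
a rare part of a tensor power is due to Alman and Vassilevska Williams
\cite{AVW26}.

Fix $\beta$ and $\xi$, and let $\mu=\min(\xi,1)/5$. Choose an integer
$d\ge1$ with $(d+1)(1-\beta)<d$. Then choose an integer $r$ so large that,
with $q=r^{2d+1}$,
\begin{equation}\label{eq:r}
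r^\mu\ge4\qquad\mbox{and}\qquad(16q)^{(d+1)(1-\beta)}\le q^d .
\end{equation}
All these numbers are constants. We write $[q]=\{1,\ldots,q\}$.

\subsubsection{Two identities}
For a word $u\in[q]^\ell$, let $u_{-j}$ be $u$ without its $j$-th letter.
For an array $A$ indexed by $[\ell]\times[q]$, let
$$\hat A(u)=\sum_{i}A(i,u_i),\qquad
\hat A_j(u_{-j})=\sum_{i\ne j}A(i,u_i),$$
so that $A(j,u_j)=\hat A(u)-\hat A_j(u_{-j})$.

The first bilinear map $f$ uses words of length $\ell=rq$. Its arguments
are $A$ and an array $U$ indexed by words. Its outputs are indexed by the
pairs $(j,u_{-j})$:
\begin{align*}
f_{j,u_{-j}}&=\sum_{u_j\in[q]}U(u)\,A(j,u_j)\\
&=\Big(-\sum_{u_j}U(u)\Big)\,\hat A_j(u_{-j})\ +\ \sum_{u_j}U(u)\,\hat A(u).
\end{align*}
The second bilinear map $g$ uses words of length $\ell'=q/r$. Its arguments
are $A$ and an array $U$ indexed by the pairs $(j,v_{-j})$. Its outputs are
indexed by words:
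\begin{align*}
g_v&=\sum_{j\in[\ell']}U(j,v_{-j})\,A(j,v_j)\\
&=\Big(\sum_jU(j,v_{-j})\Big)\,\hat A(v)\ -\ \sum_jU(j,v_{-j})\,\hat A_j(v_{-j}).
\end{align*}

In both identities, an output is written with products of a linear form in
$U$ by a linear form in $A$. The first product belongs to this output. It
is followed by at most $q$ \emph{extra} products, which are shared between
outputs. The map $f$ has $\ell q^{\ell-1}=rq^\ell$ outputs and $q^\ell$
extra products. The map $g$ has $q^{\ell'}$ outputs and
$\ell'q^{\ell'-1}=q^{\ell'}/r$ extra products. So, in both cases, there are
$r$ times fewer extra products than outputs. Also, neither argument has
more entries than there are outputs.

\subsubsection{A matrix product}
Let $K\ge1$, $a=dK$, $b=(d+1)K$ and $D=a+b$. Let
$F=f^{\otimes a}\otimes g^{\otimes b}$, and let $Z$ be its number of
outputs. Since $\ell^d=r^{2d(d+1)}=\ell'^{\,d+1}$, there is a bijection
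$\iota:[\ell]^a\to[\ell']^b$.

Now let $u$ be a tuple of $a$ words of length $\ell$, and $j\in[\ell]^a$.
We write $u_j\in[q]^a$ for the tuple of selected letters and $u_{-j}$ for
the rest. We use the same notation for a tuple $v$ of $b$ words of length
$\ell'$ and $j'\in[\ell']^b$. The outputs of $F$ are
$$F_{j,u_{-j},v}=\sum_{u_j}\sum_{j'}U(u,j',v_{-j'})\,A(j,u_j,j',v_{j'}).$$

Let $X$ be a matrix with rows indexed by the triples
$(j,u_{-j},v_{-\iota(j)})$ and columns indexed by $[q]^a$. Let $Y$ be a
matrix indexed by $[q]^a\times[q]^b$. Set
$$U(u,\iota(j),v_{-\iota(j)})=X[(j,u_{-j},v_{-\iota(j)}),\,u_j].$$
Set $A(j,y,j',z)=Y[y,z]$ if $j'=\iota(j)$, and $A(j,y,j',z)=0$ otherwise.
Then
$$F_{j,u_{-j},v}=(XY)[(j,u_{-j},v_{-\iota(j)}),\,v_{\iota(j)}].$$
So the outputs of $F$ are exactly the entries of the product of a
$(Z/q^b)\times q^a$ matrix by a $q^a\times q^b$ matrix.

\subsubsection{Splitting an output}
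Number the factors of $F$ from $1$ to $D$. Let $O_t$ be the set of outputs
of the factor $t$, and $E_t$ its set of extra products. Its products are
indexed by $O_t\sqcup E_t$, and its outputs are obtained from them by a
matrix $C_t$. The row $o$ of $C_t$ has a $1$ in the column $o$, no other
non-zero entry in $O_t$, and at most $q$ non-zero entries in $E_t$. Taking
the tensor product of the identities gives
$$F_o=\sum_{\pi}\Big(\prod_{t=1}^DC_t[o_t,\pi_t]\Big)\,
\widetilde U_\pi\widetilde A_\pi ,$$
where $\pi$ ranges over $\prod_t(O_t\sqcup E_t)$. The \emph{encodings}
$\widetilde U$ and $\widetilde A$ are obtained from $U$ and $A$ by applying
a fixed matrix along each coordinate. They have at most $2^DZ$ entries, and
so do all the intermediate arrays. Each encoding thus takes $O(D\,2^DZ)$
arithmetic operations.

The \emph{weight} of a tuple, or of a prefix of a tuple, is the number of
positions $t$ with $\pi_t\in E_t$. Let $e=\lceil\mu D\rceil$. By
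(\ref{eq:r}), the number of tuples of weight at least $e$ is at most
\begin{equation}\label{eq:heavy}
2^Dr^{-e}Z\ \le\ 2^{-D}Z .
\end{equation}
Each of them has a unique shortest prefix $(\pi_1,\ldots,\pi_t)$ of weight
$e$. Call such a prefix \emph{stopped}. For every stopped prefix, we store
the array
$$S(\pi_1,\ldots,\pi_t;\,o_{t+1},\ldots,o_D)=
\sum_{\pi_{t+1},\ldots,\pi_D}\Big(\prod_{i>t}C_i[o_i,\pi_i]\Big)\,
\widetilde U_\pi\widetilde A_\pi .$$
To compute it, we form the products for all the tuples extending the
prefix, and apply $C_{t+1},\ldots,C_D$ one coordinate at a time. The arrays
only shrink in this process. Distinct stopped prefixes have disjoint sets
of extensions. So, by (\ref{eq:heavy}), all these arrays are obtained from
the encodings in $O(D\,2^{-D}Z)$ operations.

An output is then given by
\begin{align*}
F_o={}&\sum_{\pi\text{ of weight}<e}
\Big(\prod_{i\le D}C_i[o_i,\pi_i]\Big)\,\widetilde U_\pi\widetilde A_\pi\\
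&+\sum_{(\pi_1,\ldots,\pi_t)\text{ stopped}}
\Big(\prod_{i\le t}C_i[o_i,\pi_i]\Big)\,
S(\pi_1,\ldots,\pi_t;\,o_{t+1},\ldots,o_D).
\end{align*}
A term with a non-zero coefficient is determined by a set of at most $e$
positions, and by one of at most $q$ extra products at each of them. At its
other positions, $\pi_i=o_i$. As $q^\mu\ge2$ and $D\le2b$, the number of
these terms is at most
\begin{equation}\label{eq:query}
2^Dq^e\ \le\ q^{2\mu D+1}\ \le\ q\,(q^b)^{4\mu}.
\end{equation}

\subsubsection{Sharing the encodings}
Let $T=4^D$. Consider a left matrix made of $T$ blocks such as $X$, one
above the other, and a right matrix made of $T$ blocks such as $Y$, side by
side. Their product has $\nu=Tq^b$ columns and $T^2Z$ entries. We encode
each of the $2T$ blocks once, and compute the arrays $S$ for each of the
$T^2$ pairs of blocks. The number of operations is
$$O(T\cdot D\,2^DZ+T^2\cdot D\,2^{-D}Z)=O(D\,2^{-D}\,T^2Z).$$

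The numbers $\nu$, $TZ/q^b$ and $2^D$ are $K$-th powers of constants
greater than $1$, and $Z>q^{2b}$. Hence $TZ/q^b=\nu^x$ and
$2^D=\nu^{2\sigma}$, for constants $x>1$ and $\sigma>0$. All integers and
addresses have $O(D)=O(\log\nu)$ bits. Computing an index, or finding a
stored array in a search tree, takes time polynomial in $D$. The
preprocessing therefore takes time $O(\nu^{x+1-\sigma})$. By
(\ref{eq:query}), an entry is obtained in time $O(\nu^{5\mu})$, which is
$O(\nu^\xi)$.

Finally, $T\le16^b$, so (\ref{eq:r}) gives
$\nu^{1-\beta}\le(16q)^{b(1-\beta)}\le q^a$. The inner dimension is thus
large enough. For an arbitrary number of columns, take the least $K$ for
which $Tq^b$ is at least this number, and pad with zeros. This changes the
bounds by constant factors, so $(x,\beta,\xi)$ is admissible.\qed

\end{document}
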